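# The Approximability of Ranking Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solution-ranking robustness asks for a solution whose worst position in the scenario rankings is as small as possible. The optimal position $K^*$ can be exponential in the number $m$ of elements, and the known algorithm lists $K^*$ solutions per scenario. We study what can be guaranteed in polynomial time.

For spanning trees and any fixed number of scenarios, we approximate $K^*$ within a factor of $m^2/4+1$. A factor of $m^{2-\varepsilon}$ is NP-hard already for two scenarios. We then prove an equivalence with minmax regret. It holds for finite scenario sets, randomized algorithms, and every matroid class closed under direct sums with rank-one uniform matroids. Position $(K^*)^{\alpha+\varepsilon}$ is achievable for all $\varepsilon>0$ exactly when regret is approximable within $\alpha+\varepsilon$ for all $\varepsilon>0$. A polynomial factor is achievable exactly when regret has a fully polynomial approximation scheme.

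Under interval uncertainty, the midpoint solution of any matroid has worst position at most $m^4(K^*)^2$. For shortest paths, a factor of $2^{m/3}$ is NP-hard, both for two scenarios and for intervals. Ties are broken lexicographically throughout.

**Keywords:** Robust Optimization, Solution Ranking, Minmax Regret, Matroids, Approximation Algorithms

## 1 Introduction

A planner who faces uncertain costs may want a plan that is among the best few, whichever scenario occurs. Goerigk, Hamacher and Kinscherff [GHK18] formalized this for combinatorial optimization, with evacuation planning as their application. Let $\mathcal X$ be the feasible set, $\mathcal U$ the set of cost scenarios, and $\operatorname{pos}_c(x)$ the position of $x$ when $\mathcal X$ is sorted by the cost $c$. Their *solution-ranking robustness* problem is

$$SRR\qquad K^*=\min_{x\in\mathcal X}K(x),\qquad K(x)=\max_{c\in\mathcal U}\operatorname{pos}_c(x).$$

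It was proposed as an alternative to *minmax regret* (see [ABV09]),

$$MMR\qquad R^*=\min_{x\in\mathcal X}R(x),\qquad R(x)=\max_{c\in\mathcal U}\rho_c(x),$$

where $\rho_c(x)=c(x)-\min_{y\in\mathcal X}c(y)$.

The algorithm of [GHK18] lists the best solutions of every scenario until the lists meet. This can take very long. If $\mathcal U=\{c,-c\}$ and there are no ties, the two positions of a solution add up to $|\mathcal X|+1$, so more than half of $\mathcal X$ is listed. The faster heuristic given there has no guarantee on $K(x)$, and the authors single out complexity and more efficient procedures for further research.

Two questions arise. Can ranking robust solutions be found without producing the rankings? And how does the concept relate to minmax regret? Approximating costs does not answer either question by itself, since an arbitrarily small cost increase may let exponentially many solutions overtake ours.

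We answer both questions for spanning trees, and most of our results extend to all matroids. Table 1 gives an overview, with $m$ denoting the number of edges.

| | Fixed number $k\ge2$ of scenarios | $k$ part of the input | Intervals |
|---|---|---|---|
| Spanning trees, achievable | $(m^2/4+1)K^*$ | $(21m^2K^*)^\alpha$, given an $\alpha$-approximation for MMR | $m^4(K^*)^2$ and $(K^*)^{2+\varepsilon}$ |
| Spanning trees, excluded | $m^{2-\varepsilon}K^*$ | $(K^*)^{\alpha}$ for any constant $\alpha$ (†) | $\operatorname{poly}(m)K^*$ |
| Paths in acyclic graphs, excluded | $2^{m/3}K^*$ | $2^{m/3}K^*$ | $2^{m/3}K^*$ |

Table 1: Bounds on $K(x)$ in deterministic polynomial time. The exclusions assume P $\ne$ NP, except (†), which assumes that NP has no quasi-polynomial algorithms.

Our central result, Theorem 6, says that on matroids, approximating $\log K^*$ is exactly as hard as approximating $R^*$. It also shows that whenever some polynomial factor is achievable for $K^*$, the factor $O(m^2)$ is achievable. If the planner may use a lottery, then a factor of $O(m^2)$ in geometric mean is achievable for every matroid and any finite number of scenarios (Theorem 4).

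For explicitly listed alternatives, minimizing the worst position is known as fallback bargaining [BK01], and it is related to rank-regret in databases [ANZ+19]. For implicit feasible sets, even finding the $K$-th best spanning tree is NP-hard [GJ79]. Mihalák, Šrámek and Widmayer [MSW16] approximately count short paths in acyclic graphs, which estimates the position of a *given* path. We know of no earlier approximation guarantee for SRR.

For MMR, shortest paths and spanning trees have a fully polynomial-time approximation scheme (FPTAS) when $k$ is fixed [ABV07], and the midpoint solution is a 2-approximation for intervals [KZ06]. Our proofs borrow the determinant method for exact problems [BP87], approximate Pareto sets [PY00], a counting idea of Dyer [Dye03], and the spectral gap of the basis exchange walk [ALOV19].

Section 2 fixes the setting. Section 3 treats a fixed number of scenarios, and Section 4 proves the equivalence with MMR. Intervals follow in Section 5 and shortest paths in Section 6. Section 7 lists what remains open.

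## 2 Ranking Robustness on Matroids

Let $E=\{e_1,\dots,e_m\}$ with $m\ge2$, let $\mathcal X\subseteq2^E$, and write $c(x)=\sum_{e\in x}c_e$. The set $\mathcal U$ is either a list $\{c^1,\dots,c^k\}$ or a box $\prod_e[l_e,u_e]$, with rational data. As in [GHK18], all scenarios share one tie-breaking rule. We use the lexicographic rule, given by $\tau_{e_i}=2^{i-1}$.

**Definition 1.** *Solution $y$ **precedes** $x$ in scenario $c$ if $c(y)<c(x)$, or if $c(y)=c(x)$ and $\tau(y)<\tau(x)$. The **position** $\operatorname{pos}_c(x)$ is one plus the number of solutions preceding $x$. For $W\ge0$ we set*
$$N_c(W)=|\{y\in\mathcal X:\rho_c(y)\le W\}|.$$

Thus $\operatorname{pos}_c(x)\le N_c(\rho_c(x))$, with equality if $c$ has no ties. For $c=c^j$ we write $\rho_j$ and $N_j$.

For intervals, let $c^x$ equal $u$ on $x$ and $l$ elsewhere. This scenario maximizes $c(x)-c(y)$ for all $y$ simultaneously. As in the proof of Theorem 1 of [GHK18], it follows that
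$$K(x)=\operatorname{pos}_{c^x}(x).\tag{1}$$

To *normalize* an instance, we scale the data to integers and replace every listed scenario or bound vector $c$ by $2^{m+1}c+\tau$. The listed, extreme and midpoint scenarios keep their rankings and no longer have ties. In particular, no value $K(x)$ changes. All our algorithms for SRR begin with this step.

Until Section 6, $\mathcal X$ is the set of bases of a matroid of rank $r$ with $0<r<m$. It is given by an independence oracle unless we say otherwise. Two bases are *adjacent* if they differ by one exchange. Every basis is adjacent to at most $r(m-r)\le m^2/4$ others. The spanning trees of a graph are the bases of a matroid with a totally unimodular representation. Graphs may have parallel edges.

Small values of $K^*$ are handled by the enumeration approach of [GHK18].

**Proposition 1.** *Given $K_0$, one can solve SRR or certify $K^*>K_0$ in time polynomial in $K_0$ and the input size, for finite and for interval uncertainty.*

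*Proof.* The first $K_0$ bases of a scenario can be listed within this time bound [Law72, HQ85]. List them for $c^1$, or for $l$ in the interval case. Every $x$ with $K(x)\le K_0$ is on this list. Evaluate each candidate $x$ by listing the first $K_0$ bases of every $c^j$, or of $c^x$ by (1). □

We also need to shrink costs without changing small regrets.

**Lemma 1.** *Given $c$ and $T>0$, one can compute in polynomial time a vector $d\in[0,mT]^E$ such that every basis $B$ satisfies*
$$\rho_d(B)\le\rho_c(B)\quad\text{and}\quad\min\{\rho_d(B),T\}=\min\{\rho_c(B),T\}.$$
*If $c$ and $T$ are integral, so is $d$.*

*Proof.* Sort $E$ by nondecreasing cost. Let $F_i$ consist of the first $i$ elements, and let $g_i\ge0$ be the cost gap between elements $i$ and $i+1$. Then $c(B)=r\max_ec_e-\sum_{i<m}g_i|B\cap F_i|$. The greedy basis meets every $F_i$ in $\operatorname{rk}(F_i)$ elements, so
$$\rho_c(B)=\sum_{i<m}g_i\big(\operatorname{rk}(F_i)-|B\cap F_i|\big).$$
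The coefficients of the $g_i$ are nonnegative integers. Let $d$ start at zero and have gaps $\min\{g_i,T\}$ in the same order. The formula gives $\rho_d\le\rho_c$. If some $g_i>T$ has a positive coefficient, both regrets are at least $T$. Otherwise they are equal. □

## 3 A Fixed Number of Scenarios

### 3.1 An Approximation Algorithm

We first bound how many bases can overtake a solution whose regret grows slightly. The argument is a matroid version of the many-to-one map that Dyer [Dye03] used for knapsack solutions.

**Lemma 2.** *For all $c$ and $W\ge0$,*
$$N_c\big((1+1/r)W\big)\le\big(r(m-r)+1\big)N_c(W).$$

*Proof.* Let $O$ be optimal for $c$, and let $W<\rho_c(B)\le(1+1/r)W$. By Brualdi's theorem [Bru69], there is a bijection $\pi:B\setminus O\to O\setminus B$ such that every $B-e+\pi(e)$ is a basis. The at most $r$ savings $c_e-c_{\pi(e)}$ add up to $\rho_c(B)$. Hence $B$ is adjacent to a basis of regret at most $(1-1/r)\rho_c(B)\le W$. There are $N_c(W)$ such bases, each with at most $r(m-r)$ neighbors. □

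**Example 1.** *Let $H_N$ consist of a path with $N$ edges of cost zero, together with $N$ parallel edges of cost $\gamma>0$ that join the ends of the path. One spanning tree costs zero, and the other $N^2$ trees cost $\gamma$. For $W$ slightly below $\gamma$, Lemma 2 holds with equality.*

The first part of the next lemma follows the approach of [BP87, PY00, ABV07]. The second part attaches to each candidate an upper bound on its worst position.

**Lemma 3.** *Let $k$ be fixed, let $c^1,\dots,c^k$ be integral, and let the matroid be represented by a rational $r\times m$ matrix $A$. For an integer $p\ge1$, one can compute a list of bases in time polynomial in $p$ and the input size, with the following properties.*

1. *For every basis $B^*$, some entry $B$ has $\rho_j(B)\le(1+1/p)\rho_j(B^*)$ for all $j$.*
2. *If $A$ is totally unimodular, every entry $B$ carries a score that is at least $K(B)$. The entry in (1) can be chosen with score at most $\max_jN_j\big((1+1/p)\rho_j(B^*)\big)$.*

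*Proof.* We try all vectors $(q_1,\dots,q_k)$ of powers of two with $1\le q_j\le1+\max_B\rho_j(B)$. There are polynomially many. Put $a^j=\lfloor c^j/q_j\rfloor$, and let $h_j=0$ if $q_j=1$ and $h_j=r$ otherwise. Every basis $Y$ satisfies
$$0\le c^j(Y)-q_ja^j(Y)\le q_jh_j.\tag{2}$$

Apply Lemma 1 to $a^j$ with $T=4pr+2r+1$ to obtain $d^j$. Introduce variables $t_1,\dots,t_k$ and set $y_e=\prod_jt_j^{d^j_e}$. The Cauchy–Binet formula gives
$$\det\big(A\operatorname{diag}(y)A^{\top}\big)=\sum_{B\in\mathcal X}\det(A_B)^2\prod_jt_j^{d^j(B)}.\tag{3}$$
The degree in each variable is at most $rmT$, so interpolation yields all coefficients in polynomial time. No terms cancel. To find a basis with a given monomial, go through the elements and set $y_e=0$ whenever the monomial survives. The remaining elements form such a basis.

For every monomial whose bases satisfy $\rho_{d^j}(B)\le4pr+r$ for all $j$, we put one such basis $B$ on the list. Its score is
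$$\max_j\big|\{Y\in\mathcal X:a^j(Y)\le a^j(B)+h_j\}\big|.\tag{4}$$
The regret thresholds in (4) are below $T$, so $a^j$ may be replaced by $d^j$. If $A$ is totally unimodular, the coefficients of (3) count bases, and the score can be read off. By (2), $c^j(Y)\le c^j(B)$ implies $a^j(Y)\le a^j(B)+h_j$. The score is therefore at least $K(B)$.

Given $B^*$, let $q_j$ be the largest power of two with $2prq_j\le\rho_j(B^*)$, or $q_j=1$ if there is none. Then
$$2q_jh_j\le\rho_j(B^*)/p\quad\text{and}\quad\rho_j(B^*)<4prq_j.$$
By (2), $\rho_{a^j}(B^*)\le4pr+r$. The list thus contains an entry $B$ with $a^j(B)=a^j(B^*)$ for all $j$. Every $Y$ counted for $j$ in (4), including $B$ itself, has $c^j(Y)\le c^j(B^*)+2q_jh_j$ by (2). Hence $\rho_j(Y)\le(1+1/p)\rho_j(B^*)$, which proves both claims. □

**Theorem 1.** *Let $k$ be fixed. For matroids given by a totally unimodular matrix, and in particular for spanning trees, one can find in deterministic polynomial time a basis $B$ with*
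$$K(B)\le\big(r(m-r)+1\big)K^*\le(m^2/4+1)K^*.$$

*Proof.* Normalize, apply Lemma 3 with $p=r$, and return an entry of minimum score. Let $B^*$ be optimal for SRR. There are no ties, so $K^*=\max_jN_j(\rho_j(B^*))$. By Lemma 2, the entry belonging to $B^*$ has score at most $(r(m-r)+1)K^*$. □

### 3.2 Tightness of the Quadratic Factor

**Theorem 2.** *Let $0<\varepsilon\le2$. Unless P = NP, no polynomial-time algorithm always finds a spanning tree $x$ with $K(x)\le m^{2-\varepsilon}K^*$. This holds for two scenarios and series-parallel graphs.*

*Proof.* We reduce from Partition with integers $w_1,\dots,w_n\in[D,2D]$ of sum $2S$, where $S$ is an integer. This restriction is NP-hard. Indeed, given positive integers $a_1,\dots,a_\nu$ with even sum $D$, take the numbers $D+a_i$ and $\nu$ copies of $D$. Reducing modulo $D$ shows that a balanced split of the new numbers gives one of the $a_i$. Conversely, a balanced split of the $a_i$ can be padded with copies of $D$.

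Put $t=n+1$ and $\gamma=(S+\frac12)/t$. Since $S\le nD$, we have $\gamma\le D$. Connect the following blocks in series:

- For each $i$, two parallel edges whose costs in the two scenarios are $(w_i,0)$ and $(0,w_i)$.
- $t$ copies of $H_N$ from Example 1, with the same costs in both scenarios, where $N=\lceil32t^4\rceil^{\lceil1/\varepsilon\rceil}$.

A spanning tree selects a set $I\subseteq\{1,\dots,n\}$. On the first $n$ blocks it pays $w(I)$ in scenario 1 and $2S-w(I)$ in scenario 2.

If $w(I)\ne S$, the tree costs at least $S+1$ in some scenario. That scenario has at least $N^{2t}$ trees of cost $t\gamma=S+\frac12$. The worst position of the tree therefore exceeds $N^{2t}$.

Now suppose that a balanced set exists. Then some tree costs $S$ in both scenarios. We count the trees of cost at most $S$ in scenario 1; scenario 2 is symmetric. Such a tree pays nothing in $i\ge1$ of the copies of $H_N$. Its set $I$ satisfies
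$$w(I)\le S-(t-i)\gamma<i\gamma\le iD,$$
so $|I|<i$, which leaves at most $t^i$ choices. As $N^2\ge2t^2$,
$$K^*\le\sum_{i=1}^t\binom ti N^{2(t-i)}t^i\le N^{2t}\sum_{i\ge1}\Big(\frac{t^2}{N^2}\Big)^i\le\frac{2t^2}{N^2}N^{2t}.$$

We have $N\le m\le4Nt$, so $N^2/(2t^2)\ge m^2/(32t^4)\ge m^{2-\varepsilon}$. The assumed algorithm returns a tree with worst position at most $N^{2t}$. Its set $I$ must be balanced, so the algorithm decides Partition. □

## 4 Interrelation between SRR and MMR

We now allow arbitrary matroids and any number of scenarios.

### 4.1 Position as a Function of Regret

For $\beta\ge0$, let $Z_c(\beta)=\sum_Be^{-\beta\rho_c(B)}$. Then $Z_c(\beta)\ge1$, and Chernoff's bound gives
$$N_c(W)\le e^{\beta W}Z_c(\beta).\tag{5}$$
For matroids, the best choice of $\beta$ loses only a factor $m^2$.

To prove this, we use a result of Anari, Liu, Oveis Gharan and Vinzant ([ALOV19, Theorem 1.1], together with [AOV18]). Let $\mu(B)$ be proportional to $\prod_{e\in B}w_e$ for positive weights $w$. Consider the walk that deletes a uniformly random element of the current basis and then picks a basis containing the remainder, with probability proportional to $\mu$. Its transition matrix $P$ is reversible and has spectral gap at least $1/r$. In particular, every set $\mathcal S$ of bases satisfies
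$$\sum_{B\in\mathcal S,\ B'\notin\mathcal S}\mu(B)P(B,B')\ \ge\ \frac{\mu(\mathcal S)(1-\mu(\mathcal S))}{r}.\tag{6}$$
By self-reducibility [JVV86], the walk also gives a fully polynomial randomized approximation scheme for $\sum_B\prod_{e\in B}w_e$ with rational $w$.

**Lemma 4.** *For all $c$ and $W\ge0$, there is $\beta\ge0$ with $e^{\beta W}Z_c(\beta)\le m^2N_c(W)$.*

*Proof.* Let $\mathcal S=\{B:\rho_c(B)\le W\}$. If $\mathcal S$ contains at least half of all bases, take $\beta=0$.

Otherwise consider $\mu(B)=e^{-\beta\rho_c(B)}/Z_c(\beta)$, which corresponds to $w_e=e^{-\beta c_e}$. The value $\mu(\mathcal S)$ is continuous in $\beta$, starts below $1/2$, and tends to $1$. Choose $\beta$ with $\mu(\mathcal S)=1/2$. For adjacent bases $B\in\mathcal S$ and $B'\notin\mathcal S$,
$$\mu(B)P(B,B')=\frac{\mu(B)\mu(B')}{r\sum_{B''\supseteq B\cap B'}\mu(B'')}\le\frac{\mu(B')}{r}\le\frac{e^{-\beta W}}{rZ_c(\beta)}.$$
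There are at most $N_c(W)m^2/4$ such pairs, and nonadjacent pairs contribute nothing to (6). The right side of (6) equals $1/(4r)$, and the claim follows. □

As a consequence, the logarithm of the position is nearly a concave function of the regret, and this function can be computed.

**Lemma 5.** *Let $c$ be integral and without ties. In randomized polynomial time, with exponentially small failure probability, one can compute a set $G$ of positive rationals and rationals $z(\beta)\ge0$ for $\beta\in G$ such that*
$$\Lambda(W)=\min_{\beta\in G}\big(\beta W+z(\beta)\big)$$
*satisfies, for every basis $B$,*
$$\ln\operatorname{pos}_c(B)\le\Lambda(\rho_c(B))\le\ln\big(m^2\operatorname{pos}_c(B)\big)+2.\tag{7}$$
*Given a totally unimodular representation, the algorithm is deterministic.*

*Proof.* Let $C=1+\max_B\rho_c(B)$. Let $G$ consist of the numbers $(1+\frac1{2m})^i/C$ for $i=0,1,\dots$, up to the first one that is at least $4m$. Then $|G|=O(m\log(mC))$.

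For $\beta\in G$, apply Lemma 1 with $T=m/\beta$. The resulting vector $d$ satisfies
$$Z_c(\beta)\le Z_d(\beta)\le Z_c(\beta)+2^me^{-m}\le2Z_c(\beta).$$
Since $0\le\beta d_e\le m^2$, the weights $e^{-\beta d_e}$ have sufficiently accurate rational approximations of polynomial length. We can therefore estimate $\ln Z_d(\beta)$ within $\pm0.15$. We use the scheme quoted above, or the determinant in (3) in the totally unimodular case. Adding $0.15$ gives a number $z(\beta)$ with
$$\ln Z_c(\beta)\le z(\beta)\le\ln Z_c(\beta)+1.$$
The left inequality of (7) now follows from (5).

For the right inequality, put $W=\rho_c(B)+\frac12\le C$, so that $N_c(W)=\operatorname{pos}_c(B)$. Take $\beta$ from Lemma 4. Then $\beta W\le\ln(m^22^m)\le2m$, and hence $\beta\le4m$. Let $\beta'$ be the smallest member of $G$ with $\beta'\ge\beta$. Either $\beta'=1/C$ or $\beta'\le(1+\frac1{2m})\beta$. In both cases $\beta'W\le\beta W+1$. As $Z_c$ is nonincreasing,
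$$\Lambda(\rho_c(B))\le\beta'W+\ln Z_c(\beta')+1\le\beta W+\ln Z_c(\beta)+2\le\ln\big(m^2N_c(W)\big)+2.\qquad\square$$

### 4.2 From Regret to Ranking

Normalize an instance with scenarios $c^1,\dots,c^k$, and compute $\Lambda_j$ for each $c^j$. These functions are concave and strictly increasing. Their linear pieces have nonnegative intercepts, so
$$\Lambda_j(\alpha W)\le\alpha\Lambda_j(W)\qquad(\alpha\ge1).\tag{8}$$
Let $W_j(\lambda)=\max_{\beta\in G_j}(\lambda-z_j(\beta))/\beta$, which solves $\Lambda_j(W)=\lambda$.

Fix an optimal solution $B^*$ of SRR, and let $\lambda^*$ be the smallest integer strictly above $\max_j\Lambda_j(\rho_j(B^*))$. By (7) and $e^3<21$,
$$1\le\lambda^*\le2m+3,\qquad e^{\lambda^*}\le21m^2K^*,\qquad0\le\rho_j(B^*)<W_j(\lambda^*)\ \text{ for all }j.\tag{9}$$

**Theorem 3.** *Suppose that MMR with $k$ scenarios has an $\alpha$-approximation algorithm on a given matroid, where $\alpha\ge1$ may depend on $m$ and $k$. With $2m+3$ calls to it and randomized polynomial additional time, one can find for any $k$ scenarios a basis $B$ with*
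$$K(B)\le(21m^2K^*)^\alpha.$$
*Given a totally unimodular representation, the reduction is deterministic.*

*Proof.* For each $\lambda\in\{1,\dots,2m+3\}$ with all $W_j(\lambda)>0$, call the algorithm on the scenarios $c^j/W_j(\lambda)$. Among the answers, return one that minimizes $\max_j\Lambda_j(\rho_j(B))$. By (7), this quantity is an upper bound on $\ln K(B)$.

For $\lambda=\lambda^*$, the basis $B^*$ has scaled regret below one in every scenario. The answer $B$ to this call thus has $\rho_j(B)\le\alpha W_j(\lambda^*)$ for all $j$. By (8), $\Lambda_j(\rho_j(B))\le\alpha\lambda^*$. Now use (9). □

Lotteries are known to make MMR easier [MJC15]. For SRR they remove the dependence on $k$ from the guarantee.

**Theorem 4.** *For every matroid and every finite $\mathcal U$, one can compute in randomized polynomial time a distribution on at most $m$ bases such that a basis $B$ drawn from it satisfies*
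$$\exp\big(\mathbb E\ln\operatorname{pos}_c(B)\big)\le21m^2K^*\qquad\text{for every }c\in\mathcal U.$$

*Proof.* Find the smallest integer $\lambda\ge1$ for which the base polytope contains a point $\xi$ with
$$c^j\cdot\xi-\min_Bc^j(B)\le W_j(\lambda)\qquad\text{for all }j.$$
Write $\xi$ as a convex combination of at most $m$ bases. Both steps take polynomial time [GLS88], and $\lambda\le\lambda^*$ by (9). By (7) and Jensen's inequality,
$$\mathbb E\ln\operatorname{pos}_{c^j}(B)\le\Lambda_j\big(\mathbb E\rho_j(B)\big)\le\lambda.\qquad\square$$

### 4.3 From Ranking to Regret

For the converse, we add elements that turn regret into position.

**Definition 2.** *The **$(L,J,\gamma)$-extension** of an instance adds $L$ groups of $J+1$ new elements. A solution must contain exactly one element of each group. In all scenarios, one element per group costs $0$ and the other $J$ cost $\gamma>0$. A class of matroids is **extendable** if it is closed under this operation, that is, under direct sums with rank-one uniform matroids.*

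Graphic matroids, matroids given by totally unimodular or rational matrices, and the class of all matroids are extendable. An extension preserves the number of scenarios, and it turns a box into a box.

The number of ways to choose the new elements at cost at most $i\gamma$ is
$$b(i)=\sum_{h\le i}\binom LhJ^h.$$
Let $m$, $R$ and $R^*$ refer to the original instance, and let $K$ and $K^*$ refer to the extension. If the solution $x'$ extends $x$, then
$$K(x')>b(i)\ \text{ whenever }\ i\gamma<R(x),\qquad\text{and}\qquad K^*\le2^mb(\lfloor R^*/\gamma\rfloor).\tag{10}$$
For the first inequality, take a scenario in which $x$ has regret $R(x)$. An optimal original solution for this scenario, combined with any of the $b(i)$ choices, is cheaper than $x'$. For the second, extend an optimal solution of MMR at zero cost. Any solution that costs no more in some scenario spends at most $R^*$ on new elements.

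**Theorem 5.** *Consider an extendable class with a fixed number of scenarios, with arbitrarily many scenarios, or with intervals. Suppose that a polynomial-time algorithm for SRR guarantees one of the following bounds.*

1. *If it guarantees $K(x)\le f(m)K^*$ for a polynomial $f$, then MMR has an FPTAS.*
2. *If it guarantees $K(x)\le(K^*)^\alpha$ for a constant $\alpha\ge1$, then MMR has a polynomial-time $(\alpha+\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

*The reductions are deterministic.*

*Proof.* Scale the data to integers, let $0<\varepsilon\le1$, and put $\alpha=1$ in case (1). Let $Q$ be the smallest of $1,2,4,\dots$ with $Q\ge R^*$. We try all candidates for $Q$ and keep the answer with the smallest value $R(x)$, which can be computed in polynomial time.

It suffices to find $x$ with
$$R(x)\le\alpha R^*+\varepsilon Q/2.\tag{11}$$
Indeed, if $R^*\ge1$, then $Q\le2R^*$. If $R^*=0$, then $Q=1$, and (11) forces $R(x)=0$ by integrality.

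For an integer $s$ chosen below, put
$$t=\lceil2/\varepsilon\rceil s,\qquad\gamma=Q/t,\qquad i^*=\lfloor R^*/\gamma\rfloor\le t,\qquad i=\lfloor\alpha i^*\rfloor+s.$$
Then $i\gamma\le\alpha R^*+\varepsilon Q/2$. Run the SRR algorithm on the $(L,J,\gamma)$-extension, and let its answer $x'$ extend $x$. By (10), the bound (11) follows once we know that $K(x')\le b(i)$.

(1) Take $L=3t$ and $J=4$, so that the extension has $m+15t$ elements. Choose $s$, polynomial in $m$ and $1/\varepsilon$, with $2^s\ge2^mf(m+15t)$. For $h<2t$, the ratio of the terms $h+1$ and $h$ in the sum defining $b$ is $4(3t-h)/(h+1)\ge2$. Thus $b(h+1)\ge2b(h)$ for $h<2t$. Since $i=i^*+s\le2t$,
$$K(x')\le f(m+15t)\,2^mb(i^*)\le2^sb(i^*)\le b(i).$$

(2) Take $s=m$ and $L=(\lceil\alpha\rceil+1)t$, so that $i\le L$. Choose $J$ with $J^{s-1}\ge2^{\alpha(m+L)}$. A constant depending only on $\alpha$ and $\varepsilon$ suffices. For $h\le L$ we have $J^h\le b(h)\le2^LJ^h$. Therefore
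$$K(x')\le2^{\alpha(m+L)}J^{\alpha i^*}\le J^{\alpha i^*+s-1}\le J^i\le b(i).\qquad\square$$

### 4.4 The Equivalence

**Theorem 6.** *Consider an extendable class of matroids with finite uncertainty sets, where $k$ is either fixed or part of the input. Allow randomized polynomial-time algorithms that succeed with probability at least $2/3$.*

1. *The following are equivalent:*
   - *SRR is approximable within some factor polynomial in $m$.*
   - *SRR is approximable within $O(m^2)$.*
   - *MMR has an FPTAS.*
2. *Let $\alpha\ge1$ be a constant. The guarantee $K(x)\le(K^*)^{\alpha+\varepsilon}$ is achievable for every fixed $\varepsilon>0$ if and only if MMR is approximable within $\alpha+\varepsilon$ for every fixed $\varepsilon>0$.*

*For classes given by totally unimodular matrices, both statements also hold for deterministic algorithms.*

*Proof.* The success probability of an MMR algorithm can be amplified by repetition, because $R(x)$ can be evaluated. The implications from SRR to MMR are Theorem 5.

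Given an FPTAS for MMR, apply Theorem 3 with ratio $1+1/m$. Since $K^*\le2^m$, we have $(21m^2K^*)^{1/m}=O(1)$. This gives the factor $O(m^2)$ and completes (1).

Given an approximation for MMR with ratio $\alpha'=\alpha+\varepsilon/2$, first apply Proposition 1 with $K_0=\lceil(21m^2)^{2\alpha'/\varepsilon}\rceil$. If this does not solve the instance, then $(21m^2)^{\alpha'}\le(K^*)^{\varepsilon/2}$. Theorem 3 then gives $K(B)\le(K^*)^{\alpha+\varepsilon}$. □

**Corollary 1.**

1. *For matroids given by a rational matrix and fixed $k$, SRR has a randomized polynomial-time $O(m^2)$-approximation.*
2. *For matroids given by an independence oracle, no polynomial factor is achievable in polynomial time, even for $k=2$.*
3. *For spanning trees with $k$ part of the input, no deterministic polynomial-time algorithm guarantees $(K^*)^\alpha$ for a constant $\alpha$, unless NP has quasi-polynomial algorithms.*

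*Proof.* (1) The first part of Lemma 3 gives an FPTAS for MMR.

(2) In the oracle model, no pseudo-polynomial algorithm decides whether some basis has a prescribed integer weight $v$ [DKS24]. Let $w$ be the weights, and let $v_-$ and $v_+$ be the smallest and largest basis weights. We may assume $v_-<v<v_+$. Take the scenarios $w/(v-v_-)$ and $-w/(v_+-v)$. A basis of weight $v$ has maximum regret $1$. Every other basis has maximum regret at least $1+1/(v_+-v_-)$. Hence MMR has no FPTAS, and Theorem 5 applies.

(3) Under the stated assumption, MMR for spanning trees has no constant-factor approximation [KZ11]. Apply Theorem 5. □

## 5 Interval Uncertainty

Theorem 1 of [GHK18] reduces a box to its extreme scenarios, of which there are up to $2^m$. We show that one call of the greedy algorithm already gives a guarantee. The *midpoint solution* is the basis in first position under $(l+u)/2$. The proof carries the factor-two argument of Kasperski and Zieliński [KZ06] over to the sums in Lemma 4.

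**Theorem 7.** *For every matroid with interval uncertainty, the midpoint solution $\bar x$ satisfies*
$$K(\bar x)\le m^4(K^*)^2.$$
*For every fixed $\varepsilon>0$, a basis with $K(x)\le(K^*)^{2+\varepsilon}$ can be found in deterministic polynomial time.*

*Proof.* Normalize the instance, and put $\bar c=(l+u)/2$ and $h=(u-l)/2$. Define
$$g(x,y)=c^x(x)-c^x(y)=\bar c(x)-\bar c(y)+h(x\triangle y),\qquad\Psi_\beta(x)=\sum_{y\in\mathcal X}e^{\beta g(x,y)}.$$
Note that $\Psi_\beta(x)=e^{\beta W}Z_c(\beta)$ for $c=c^x$ and $W=\rho_c(x)$. By (1) and (5), $K(x)\le\Psi_\beta(x)$ for all $\beta\ge0$. For an optimal solution $x^*$, Lemma 4 gives some $\beta\ge0$ with $\Psi_\beta(x^*)\le m^2K^*$.

Since $h\ge0$, the function $g$ satisfies the triangle inequality. Since $\bar x$ minimizes $\bar c$, we have $g(\bar x,x^*)\le g(x^*,\bar x)$. Together, these give
$$g(\bar x,y)\le g(x^*,\bar x)+g(x^*,y)\qquad\text{for all }y.$$
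The number $e^{\beta g(x^*,\bar x)}$ is one of the terms of $\Psi_\beta(x^*)$. Hence
$$K(\bar x)\le\Psi_\beta(\bar x)\le e^{\beta g(x^*,\bar x)}\Psi_\beta(x^*)\le\Psi_\beta(x^*)^2\le m^4(K^*)^2.$$

For the second claim, apply Proposition 1 with $K_0=\lceil m^{4/\varepsilon}\rceil$, and return $\bar x$ if $K^*>K_0$. □

The exponent two is best possible for the midpoint solution.

**Example 2.** *Take three parallel edges $e_1,e_2,e_3$ with intervals $[0,2]$, $[0,2]$ and $[1,1]$. The midpoint solution $\{e_1\}$ has maximum regret $2$, while $R^*=1$. In the $(2t,J,1/t)$-extension, (10) gives $K(\bar x)>J^{2t-1}$ and $K^*\le8\cdot4^tJ^t$. Let $f$ be a polynomial and $\alpha<2$. Choosing first $t$ and then $J$ large, we obtain $K(\bar x)>f(m)(K^*)^\alpha$.*

By Theorem 5, any algorithm with an exponent below two would also improve on the factor two of [KZ06] for MMR on the same extendable class. A polynomial factor can be ruled out.

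**Corollary 2.** *Unless P = NP, SRR for spanning trees with interval uncertainty has no polynomial-time approximation within a factor polynomial in $m$.*

*Proof.* MMR is NP-hard even if all interval bounds lie in $\{0,1\}$ [AL04]. In that case $R^*$ is an integer of size at most $m$, so an FPTAS would solve the problem exactly. Apply Theorem 5. □

## 6 SRR for Shortest Paths

For shortest paths, MMR has an FPTAS when $k$ is fixed [ABV07] and a 2-approximation for intervals [KZ06]. Neither result carries over to SRR, so the matroid assumption in Theorems 3, 6 and 7 cannot be dropped.

**Theorem 8.** *Let $0<\varepsilon\le1$. Unless P = NP, no polynomial-time algorithm always finds a source-sink path $x$ in an acyclic digraph with $m$ arcs and nonnegative costs such that*
$$K(x)\le2^{m/3}(K^*)^{m^{1-\varepsilon}}.$$
*This holds for two scenarios and also for intervals.*

*Proof.* Consider an acyclic instance with $m_0$ arcs and integer data, together with an integer $S\ge0$. Deciding whether $R^*\le S$ is NP-hard. For two scenarios, this follows by directing the $n$ pairs of parallel edges in the proof of Theorem 2. For intervals, see [AL04].

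Join the sink to a new sink in two ways. The first is a single arc of cost zero. The second is a chain of $N$ pairs of parallel arcs, each arc costing $(S+\frac12)/N$ in all scenarios. The new graph has $m=m_0+2N+1$ arcs.

If $R^*\le S$, extend an optimal path for MMR by the free arc. No path through the chain precedes it in any scenario, so $K^*\le2^{m_0}$.

If an original path has maximum regret greater than $S$, then this regret is at least $S+1$. In its worst scenario, each of its extensions is preceded by at least $2^N$ paths through the chain.

Choose $N$, polynomial in $m_0$, with $m/3+m_0m^{1-\varepsilon}\le N$. On a yes-instance, the assumed algorithm returns a path with $K(x)\le2^N$. The original part of this path then has maximum regret at most $S$, which can be checked in polynomial time. □

## 7 Conclusion

Ranking robust spanning trees can be approximated without listing the rankings. For a fixed number of scenarios, the best polynomial-time factor is $m^{2-o(1)}$ unless P = NP. For finite uncertainty sets on extendable matroid classes, the best exponent for the worst position equals the best ratio for minmax regret. Any improved upper or lower bound on either constant therefore applies to the other. For shortest paths the two concepts separate, and worst-case guarantees for SRR require further assumptions on the network or the costs.

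Several questions remain. We have not determined the best exponent for oracle matroids with a fixed number of scenarios. For intervals, we have reduced MMR to SRR, but not conversely. Finally, our results concern solution rankings only. The objective rankings of [GHK18] count distinct cost values, which the counting methods used here do not estimate.

## References

[ABV07] H. Aissi, C. Bazgan, and D. Vanderpooten. Approximation of min-max and min-max regret versions of some combinatorial optimization problems. *European Journal of Operational Research*, 179:281–290, 2007.

[ABV09] H. Aissi, C. Bazgan, and D. Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research*, 197:427–438, 2009.

[AL04] I. Averbakh and V. Lebedev. Interval data minmax regret network optimization problems. *Discrete Applied Mathematics*, 138:289–301, 2004.

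[ALOV19] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *Proceedings of STOC*, 2019. arXiv:1811.01816.

[ANZ+19] A. Asudeh, A. Nazi, N. Zhang, G. Das, and H. V. Jagadish. RRR: Rank-regret representative. In *Proceedings of SIGMOD*, 2019.

[AOV18] N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials I: Entropy and a deterministic approximation algorithm for counting bases of matroids. In *Proceedings of FOCS*, 2018. arXiv:1807.00929.

[BK01] S. J. Brams and D. M. Kilgour. Fallback bargaining. *Group Decision and Negotiation*, 10:287–316, 2001.

[BP87] F. Barahona and W. R. Pulleyblank. Exact arborescences, matchings and cycles. *Discrete Applied Mathematics*, 16:91–99, 1987.

[Bru69] R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1:161–167, 1969.

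[DKS24] I. Doron-Arad, A. Kulik, and H. Shachnai. Lower bounds for matroid optimization problems with a linear constraint. In *Proceedings of ICALP*, 2024.

[Dye03] M. Dyer. Approximate counting by dynamic programming. In *Proceedings of STOC*, 2003.

[GHK18] M. Goerigk, H. W. Hamacher, and A. Kinscherff. Ranking robustness and its application to evacuation planning. *European Journal of Operational Research*, 264:837–846, 2018.

[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[HQ85] H. W. Hamacher and M. Queyranne. K best solutions to combinatorial optimization problems. *Annals of Operations Research*, 4:123–143, 1985.

[JVV86] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

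[KZ06] A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97:177–180, 2006.

[KZ11] A. Kasperski and P. Zieliński. On the approximability of robust spanning tree problems. *Theoretical Computer Science*, 412:365–374, 2011.

[Law72] E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18:401–405, 1972.

[MJC15] A. Mastin, P. Jaillet, and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. In *Proceedings of ISAAC*, 2015. arXiv:1401.7043.

[MSW16] M. Mihalák, R. Šrámek, and P. Widmayer. Approximately counting approximately-shortest paths in directed acyclic graphs. *Theory of Computing Systems*, 58:45–59, 2016.

[PY00] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, 2000.
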